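\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\newcommand{\calR}{\mathcal{R}}
\newcommand{\scr}{\mathrm{sc}}

\title{\bf Gibbard--Satterthwaite Games beyond $k$-Approval:\\ Which Voting Rules Guarantee an Equilibrium?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Gibbard--Satterthwaite game, some of the voters who can manipulate an election choose between their sincere votes and certain optimal manipulations, while everybody else votes sincerely. Call a voting rule stable if all its games have a Nash equilibrium in pure strategies. We prove that, with at least eight candidates and a fixed tie-breaking order, Plurality and Antiplurality are the only stable scoring rules. We also consider all rules that satisfy one weak majority condition, among them Borda, Copeland, Maximin and Kemeny. Given enough candidates and a large even electorate, each of them reproduces the unilateral incentives of any finite game with two or more players and no indifferences. None of them is stable with sixteen or more candidates. Finally, if a scoring rule has at least seven distinct weights, stability cannot be restored by any restriction that leaves each strategic voter some manipulation. For Borda this already happens in an election with three voters and fourteen candidates.
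\end{abstract}

\section{Introduction}

An election turns the rankings reported by voters into a collective choice, and nothing obliges voters to report their true rankings. By the theorem of \citet{gib} and \citet{sat}, every non-dictatorial rule with at least three possible winners has a profile at which sincere voting is not a Nash equilibrium. It is natural to ask whether the voters who can profit from a lie have some other equilibrium to settle on.

\citet{egrs15} and \citet{ghrs} made this question precise. In a \emph{Gibbard--Satterthwaite game}, or GS-game, each manipulator chooses between his sincere vote and some of the ballots that would serve him best if all others were sincere.\footnote{As in those papers, a voter is ``he'' and a candidate is ``she''.} Grandi et al.\ showed that under Plurality these games always have a pure equilibrium. Under 2-Approval and 3-Approval they obtained one by restricting the manipulations that voters may use, and they showed that their restriction is not enough for 4-Approval. They asked what happens under other rules, above all Borda, and which restrictions yield an equilibrium there. The following election shows what can go wrong.

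\begin{example}\label{ex:borda}
Three voters use the Borda rule to choose among fourteen candidates, with the preferences in Table~\ref{tab:borda}. Ties are broken in favour of $a_1,a_2,a_3$, then $p_1,p_2,p_3$, and then the rest.

\begin{table}[ht]
\centering\small
\begin{tabular}{l*{14}{c}}
\toprule
points &13&12&11&10&9&8&7&6&5&4&3&2&1&0\\
\midrule
voter 1&$p_1$&$a_1$&$b_1$&$d_1$&$b_2$&$d_2$&$p_2$&$a_2$&$y$&$a_3$&$d_3$&$b_3$&$p_3$&$z$\\
voter 2&$p_2$&$a_2$&$b_2$&$d_2$&$b_3$&$d_3$&$p_3$&$a_3$&$y$&$a_1$&$d_1$&$b_1$&$p_1$&$z$\\
voter 3&$p_3$&$a_3$&$b_3$&$d_3$&$b_1$&$d_1$&$p_1$&$a_1$&$y$&$a_2$&$d_2$&$b_2$&$p_2$&$z$\\
\bottomrule
\end{tabular}
\caption{A Borda election whose manipulators have no equilibrium.}\label{tab:borda}
\end{table}

The sincere winner is $a_1$. Each voter $i$ can elect his favourite $p_i$. To do so he must keep eleven rivals out of his first three positions, and we shall see that every successful ballot begins with $p_i\,z\,y$. As a result, $y$ wins if two voters manipulate and $z$ wins if all three do.

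If voter 1 manipulates alone, voter 2 wants to join him, since he prefers $y$ to $p_1$. Voter 1 then wants to withdraw, since he prefers $p_2$ to $y$. Now voter 3 wants to join, and so on round the table. If all three manipulate, each of them regrets it. So there is no equilibrium, and it does not matter how the voters select their manipulations.
\end{example}

We call a voting rule \emph{stable} if all its GS-games have a pure Nash equilibrium. Every strategy-proof rule is stable, and Plurality shows that stability, unlike strategy-proofness, can be had from a rule in everyday use. We show that in the two classical families of rules, positional and majority-based, this is exceptional.

Our main result classifies the scoring rules (Theorem~\ref{thm:scoring}). With at least eight candidates and a fixed tie-breaking order, a scoring rule is stable if and only if it is Plurality or Antiplurality. For such numbers of candidates this gives a strategic characterisation of Plurality: it is the only anonymous, neutral, consistent, monotone and faithful rule that is stable (Corollary~\ref{cor:axioms}).

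For majority-based rules we prove a universality theorem (Theorem~\ref{thm:universal}). Its only assumption on the rule concerns certain profiles at which majority comparisons and the Borda count single out the same candidate. Borda, Black, Copeland, Maximin, Kemeny, Slater, Ranked Pairs and Schulze all satisfy it. Take any finite game with at least two players, none of whom is ever indifferent between two of his actions. Under any such rule, with enough candidates and a large even electorate, there is a GS-game that has exactly the same unilateral incentives once its strictly dominated sincere votes are deleted. In particular, no such rule is stable with sixteen or more candidates.

Lastly, we show that the remedy used for 2-Approval and 3-Approval is unavailable for scoring rules with at least seven distinct weights (Theorem~\ref{thm:robust}). Each of them has a profile with three manipulators who, when the other voters are sincere, have no equilibrium whichever non-empty sets of manipulations they are given. For Borda, Example~\ref{ex:borda} does this with no other voters present (Theorem~\ref{thm:borda}). This answers the question of Grandi et al.\ about Borda in the negative, for all restrictions that leave each manipulator a way to manipulate.

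Section~\ref{sec:related} reviews earlier work, and Sections~\ref{sec:prelim} and~\ref{sec:model} give the definitions. Section~\ref{sec:real} proves the universality theorem and Section~\ref{sec:nash} treats scoring rules. The scope of the results and the remaining questions are the subject of Sections~\ref{sec:disc} and~\ref{sec:concl}.

\section{Related Work}\label{sec:related}

The equilibrium analysis of voting goes back to \citet{far}. When every voter may cast every ballot, equilibria are usually plentiful and uninformative, since any situation in which nobody is pivotal is one. GS-games exclude most of these situations by tying the available ballots to the sincere profile. They were introduced by \citet{egrs15}, who showed, among other things, that Borda realises all six types of 2-by-2 GS-games. The existence results for $k$-Approval quoted above are from \citet{ghrs}. Their 2-Approval game without an equilibrium is the model for the first two of the four constructions behind our Theorem~\ref{thm:scoring}. \citet{egrs17} study the complexity of reasoning about dominance in GS-games. Natural ways of selecting manipulations include the greedy algorithm of \citet{btt} and the choice of a ballot closest to the sincere one \citep{oe}. Theorems~\ref{thm:robust} and~\ref{thm:borda} apply to both.

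The closest analogue of our classification comes from iterative voting, where voters revise their ballots one at a time. With a fixed tie-breaking order and natural best replies, this process converges under Plurality \citep{mprj} and Antiplurality, while \citet{lr} showed that it can cycle under every other scoring rule. \citet{kslr} found cycles for the major non-scoring rules. The same two rules are exceptional in our theorem, but it does not follow from these results. A game with a best-reply cycle may have many equilibria, and the ballots on the cycle need not be manipulations at the sincere profile. We have to exclude all equilibria while using only such manipulations.

\citet{young} characterised scoring rules by anonymity, neutrality and consistency. Plurality has been singled out among them by conditions on dominated candidates \citep{rich,ching} and on clones \citep{goto}. In Corollary~\ref{cor:axioms} this role is played by the existence of equilibria.

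We use two standard tools for building elections. One is the realisation of prescribed majority margins \citep{mcg,deb}. The other is the realisation of prescribed score differences by means of cyclic shifts; see, e.g., \citet{brr}.

\section{Preliminaries}\label{sec:prelim}

Let $C$ be a set of $m\ge3$ candidates. A \emph{vote}, or \emph{ballot}, is a linear order on $C$, written from best to worst. A \emph{profile} is a list $V=(v_1,\dots,v_n)$ of votes, and $a\succ_i b$ means that $v_i$ ranks $a$ above $b$. Replacing $v_i$ by $u$ gives the profile $(V_{-i},u)$. A \emph{voting rule} $\calR$ assigns a winner $\calR(V)\in C$ to each profile. The set $C$ is fixed, while the number $n$ of voters may vary.

A \emph{scoring rule} is given by real weights $\alpha_1\ge\dots\ge\alpha_m$ with $\alpha_1>\alpha_m$. We normalise $\alpha_m=0$. A ballot gives $\alpha_j$ points to the candidate in position $j$, and $\scr(c,V)$ denotes the total of $c$ at $V$. The highest score wins, and ties are broken by a fixed order $>$ on $C$. We say that $a$ is \emph{ahead of} $b$ if she has the higher score, or the same score and $a>b$. Since candidates can be renamed, we may choose the order $>$ freely when constructing an example. \emph{Plurality} has $\alpha_2=\alpha_m$, \emph{Antiplurality} has $\alpha_1=\alpha_{m-1}$, \emph{Borda} has $\alpha_j=m-j$, and $k$-\emph{Approval} has $k$ ones followed by zeros.

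In a \emph{composite} scoring rule the weights $\alpha_1\ge\dots\ge\alpha_m$ are real vectors of a fixed length, and both weights and scores are compared lexicographically. Thus ties in one score are broken by a second score, and so on, before $>$ is used. Plurality and Antiplurality are recognised by the same equalities as before. Weights are real unless we mention composite rules explicitly.

The \emph{margin} $M(a,b)$ at a profile is the number of voters who rank $a$ above $b$ minus the number who rank $b$ above $a$. We say that $a$ \emph{defeats} $b$ if $M(a,b)>0$. The Borda score of $a$ equals
\begin{equation}\label{eq:borda}
\frac{n(m-1)}{2}+\frac12\sum_{b\ne a}M(a,b).
\end{equation}

\section{The Model}\label{sec:model}

The first two definitions are those of \citet{ghrs}.

\begin{definition}
A ballot $u$ is a \emph{GS-manipulation} of voter $i$ at $V$ if $\calR(V_{-i},u)\succ_i\calR(V)$ and no ballot of $i$ gives him a better winner against $V_{-i}$. A voter who has such a ballot is a \emph{GS-manipulator}. All his GS-manipulations elect the same candidate, his \emph{target}.
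\end{definition}

\begin{definition}
A \emph{GS-game} at $V$ gives each voter $i$ a set $A_i$ of actions, which consists of $v_i$ and a possibly empty set of his GS-manipulations at $V$. Voter $i$ compares action profiles by applying $\succ_i$ to their winners.
\end{definition}

We call a voter \emph{strategic} if $A_i\ne\{v_i\}$, and we regard only the strategic voters as players. The model allows a GS-manipulator to be non-strategic, for instance because he objects to lying. An action profile is a \emph{Nash equilibrium} (NE) if no player obtains a better winner by changing his own action. All equilibria in this paper are pure.

\begin{definition}
A voting rule is \emph{stable} if every GS-game, at every profile, has an NE.
\end{definition}

\section{Realisable Games}\label{sec:real}

In this section we ask which games arise as GS-games, for any number of players and actions.

\subsection{Rules that respect chains}

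\begin{definition}
A profile is a \emph{chain with head $c_1$} if the candidates can be listed as $c_1,\dots,c_m$ so that $c_j$ defeats $c_{j+1}$ for each $j<m$, and every pair of non-consecutive candidates has margin zero. A rule \emph{respects chains} if it elects the head of every chain in which the head has a strictly higher Borda score than all other candidates.
\end{definition}

At such a profile there is no majority cycle, exactly one ranking agrees with all strict majorities, and the top candidate of that ranking is also the Borda winner. Nothing is required at any other profile. In particular, the rule need not be anonymous, neutral or monotone.

\begin{proposition}\label{prop:chains}
With any tie-breaking, the rules of Borda, Black, Copeland, Kemeny, Slater and Schulze, as well as Maximin and Ranked Pairs, respect chains. So does every rule that elects the undefeated candidate whenever there is exactly one.
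\end{proposition}

\begin{proof}
For Borda there is nothing to prove, and Black's rule agrees with Borda because a chain has no Condorcet winner. The Copeland score, wins minus losses, is $1$ for the head and at most $0$ for the others. Kemeny, Slater and Ranked Pairs return the unique ranking that agrees with all strict majorities. Schulze's rule elects the head, since a path of defeats leads from her to every other candidate and none leads back. Finally, the head is the only undefeated candidate, and hence also the only Maximin winner.
\end{proof}

\subsection{Universality}

Following \citet{ghrs}, we describe a game by its \emph{diagram}. For every two action profiles that differ in the action of one player, the diagram records how that player compares them. It determines the best replies, the dominance relations and the pure equilibria.

\begin{definition}
Let $\Gamma$ be a finite game with players $1,\dots,t$, where $t\ge2$. Suppose that each player $i$ has at least two actions, one of which, $s_i$, is distinguished, and write $s=(s_1,\dots,s_t)$. We call $\Gamma$ \emph{regular} if for each player $i$:
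\begin{itemize}
\item[(i)] against $s_{-i}$, all actions other than $s_i$ are equally good, and better than $s_i$;
\item[(ii)] against any other choice of the opponents, no two actions are equally good.
\end{itemize}
Player $i$ is a \emph{deviator} in an action profile $\sigma$ if $\sigma_i\ne s_i$.
\end{definition}

Condition (i) holds in every GS-game, with $s_i$ the sincere vote. The next theorem says that, when there are no further indifferences, it is the only constraint.

\begin{theorem}\label{thm:universal}
Let $\Gamma$ be a regular game with $t$ players, and let $r$ be the number of its action profiles with at least two deviators. Let $\calR$ be a rule on $m\ge4t+2r$ candidates that respects chains. Then for every sufficiently large even $n$ there is an $n$-voter profile with a GS-game under $\calR$ whose diagram is that of $\Gamma$.
\end{theorem}

\begin{proof}
We will make every action profile except the sincere one a chain. At the sincere profile we have no control over $\calR$. For this reason we prepare two teams of voters, $1,\dots,t$ and $1',\dots,t'$, and decide at the end which team is strategic.

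\medskip\noindent\textbf{Candidates.}
Let $X$ consist of $2t$ \emph{favourites} $p_1,\dots,p_t,p'_1,\dots,p'_t$ and one candidate $c_\sigma$ for each action profile $\sigma$ with at least two deviators. Each $x\in X$ has a \emph{shadow} $\bar x$, who is a further candidate. The other $m-2|X|$ candidates are \emph{spare}. For $\sigma\ne s$ put
\[
o(\sigma)=\begin{cases}p_i&\text{if $i$ is the only deviator in $\sigma$,}\\ c_\sigma&\text{if $\sigma$ has at least two deviators.}\end{cases}
\]

\noindent\textbf{Preferences.}
Fix a player $i$. For each $\sigma_{-i}\ne s_{-i}$, the candidates $o(a,\sigma_{-i})$, where $a$ runs over the actions of $i$, are distinct and different from $p_i$. By (ii), the game arranges them in a strictly ordered list. Each $c_\sigma$ occurs in exactly one of these lists, and each list contains at most one favourite. The lists containing a given $p_j$ can therefore be merged into one order: take their parts above $p_j$, then $p_j$, then their parts below $p_j$. The merged lists and the remaining lists are pairwise disjoint. Hence there is a linear order $\rhd_i$ on $X$ that extends all the lists and has $p_i$ first.

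\medskip\noindent\textbf{Ballots.}
We say which actions of player $i$ \emph{support} each member of $X$. His own favourite $p_i$ is supported by all his actions. Each of the other $2t-1$ favourites is supported only by $s_i$. Candidate $c_\sigma$ is supported only by $\sigma_i$.

The ballot of voter $i$ for an action $a$ lists the pairs $\{x,\bar x\}$ in the order $\rhd_i$, followed by the spare candidates in a fixed order. Within a pair, $x$ precedes $\bar x$ if and only if $a$ supports $x$. Different actions give different ballots, since each $a\ne s_i$ is the only action of $i$ that supports some $c_\sigma$. The sincere vote of voter $i$ is his ballot for $s_i$. It ranks $p_i$ first and orders $X$ by $\rhd_i$. The ballots of voter $i'$ are defined in the same way, with $p_j$ and $p'_j$ interchanged for all $j$.

\medskip\noindent\textbf{Margins.}
When a team plays $\tau$, let $\nu(x,\tau)$ be the number of its members whose action does not support $x$. The number $\nu(x,s)$ is the same for both teams. It is $0$ for a favourite, and it is the number of deviators in $\sigma$ for $x=c_\sigma$. Write $X=\{x_1,\dots,x_{|X|}\}$ and arrange all candidates in a directed cycle
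\[
\bar x_1\to x_1\to\bar x_2\to x_2\to\dots\to\bar x_{|X|}\to x_{|X|}\to(\text{the spare candidates in turn})\to\bar x_1 .
\]
We add voters to the two sincere teams to obtain a profile $V$ with margin $2\nu(x,s)$ on each arc $\bar x\to x$, margin $2t$ on every other arc of the cycle, and margin $0$ on all remaining pairs. This is McGarvey's construction. The $2t$ team members produce even margins, and the two votes $a\,b\,e_1\cdots e_{m-2}$ and $e_{m-2}\cdots e_1\,a\,b$ add $2$ to $M(a,b)$ without affecting any other pair. Adding pairs of opposite votes gives any sufficiently large even $n$.

\medskip\noindent\textbf{The game.}
At least one team has none of its own favourites equal to $\calR(V)$. The argument is the same for both teams, so suppose that it is $1,\dots,t$. Give these voters the ballots above and let everybody else be non-strategic.

Let the team play $\tau\ne s$. Its ballots differ from the sincere ones only by swaps within the adjacent pairs $\{x,\bar x\}$. So $M(\bar x,x)$ becomes $2\nu(x,\tau)$, and no other pair is affected. By the definition of support, $\nu(x,\tau)=0$ exactly when $x=o(\tau)$. Thus exactly one arc of the cycle has margin zero, and the profile is a chain with head $o(\tau)$. The sum in \eqref{eq:borda} equals $2t-2\nu(x,\tau)$ for $x\in X$, equals $2\nu(x,\tau)-2t\le0$ for $\bar x$, and is $0$ for a spare candidate. So the head has the strictly highest Borda score, and $\calR$ elects $o(\tau)$.

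In particular, each insincere ballot of voter $i$, when cast alone, changes the winner from $\calR(V)$ to his top candidate $p_i$. It is therefore a GS-manipulation, and we have a GS-game. Its diagram agrees with that of $\Gamma$ against $s_{-i}$ by (i), and against all other choices of the opponents by the construction of $\rhd_i$.
\end{proof}

\begin{corollary}\label{cor:universal}
Let $\Gamma_0$ be a finite game with at least two players, none of whom is ever indifferent between two of his actions. If $m$ is large enough, every rule on $m$ candidates that respects chains has, for all sufficiently large even $n$, a GS-game in which the sincere votes are strictly dominated and the other actions form a game with the diagram of $\Gamma_0$. In particular, no rule on $m\ge16$ candidates that respects chains is stable.
\end{corollary}

\begin{proof}
Give each player $i$ a new action $s_i$ that is always his strictly worst one. Against $s_{-i}$ let all his old actions be equally good. Against old actions of all opponents, order them as in $\Gamma_0$. In all other cases order them strictly in any way. The resulting game is regular, so Theorem~\ref{thm:universal} applies. If $\Gamma_0$ is Matching Pennies, then $t=2$ and $r=4$, and the game has no NE.
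\end{proof}

\section{Nash Equilibria under Scoring Rules}\label{sec:nash}

Scoring rules need not respect chains, so they call for different constructions. We begin with the positive cases.

\subsection{Stable scoring rules}

The statement about Plurality below is due to \citet{ghrs}. We include a proof for completeness.

\begin{proposition}\label{prop:stable}
Plurality and Antiplurality are stable for every $m$. For $m=3$ every scoring rule is stable.
\end{proposition}

\begin{proof}
Consider a GS-game at $V$ with sincere winner $w$ and at least one strategic voter. Among the targets of the strategic voters, let $p$ be the one who is ahead of the others at $V$. Let one strategic voter with target $p$ manipulate, and let everybody else be sincere. This voter is playing a best reply. We show that no other strategic voter $j$ gains by manipulating. Let $q$ be the target of $j$. We may assume that $j$ does not rank $p$ first.

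\textbf{Plurality.} A manipulator does not rank $w$ first, so he cannot lower her score. His manipulation must therefore move his point to his target. Hence $p$ now has $\scr(p,V)+1$ points. A manipulation by $j$ takes nothing from $p$ and raises only $q$. If $q\ne p$, then $q$ reaches at most $\scr(q,V)+1$ points and stays behind $p$. So $p$ still wins.

\textbf{Antiplurality.} Since $q\succ_j w$, voter $j$ does not rank $q$ last and cannot raise her score. His manipulation must therefore lower $w$ by moving her to the last position. The only candidate who gains is the one he sincerely ranks last. So the winner remains $p$ or becomes his worst candidate.

\textbf{Three candidates.} Let $c$ be the candidate other than $w$ and $p$. Voter $j$ ranks $c$ first. If $q=c$, then at $V$ she is behind both $w$ and $p$, by the choice of $p$. But $j$ cannot improve her score relative to the candidate he ranks last, so he cannot elect her. Hence $q=p$ and $v_j=c\,p\,w$. A manipulation by $j$ must then raise the score of $p$, and it cannot raise that of $c$. So $c$ stays behind $p$.
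\end{proof}

\subsection{Three tools}

The lemmas of this subsection hold for composite rules as well, since they use only addition and comparison of weights. Let $H$ be the additive group generated by the weights. As $\alpha_m=0$, it is also generated by the differences $\alpha_j-\alpha_{j+1}$.

\begin{lemma}\label{lem:transfer}
Let $g\colon C\to H$ satisfy $\sum_c g(c)=0$. There are a profile $W$, whose number of voters is a multiple of $m$, and a constant $\kappa$ such that $\scr(c,W)=\kappa+g(c)$ for all $c$.
\end{lemma}

\begin{proof}
The $m$ cyclic shifts of a ranking give all candidates the same score. Take a ranking with $d$ in position $j$ and $c$ in position $j+1$, form its $m$ shifts, and then exchange $c$ and $d$ in the original ranking only. This transfers $\alpha_j-\alpha_{j+1}$ points from $d$ to $c$. The function $g$ is a finite sum of such transfers.
\end{proof}

Now let voters $1,\dots,t$ have sincere votes $v_i$ and sets of ballots $A_i\ni v_i$. Fix a non-empty proper subset of $C$, whose members we call \emph{contenders}. A ballot in $A_i$ \emph{blocks} a contender if it gives her fewer points than some other ballot in $A_i$ does.

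\begin{lemma}\label{lem:block}
For every sufficiently large $n$ one can add $n-t$ votes so that the following hold.
\begin{itemize}
\item[(a)] Whatever ballots voters $1,\dots,t$ cast, inside or outside the sets $A_i$, a contender wins.
\item[(b)] If each voter $i\le t$ casts a ballot from $A_i$, then the contenders blocked by none of these ballots have a common score, and all other contenders have less. So the first unblocked contender in the tie-breaking order wins, if there is one.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\mu(c)$ be the sum, over $i\le t$, of the largest number of points that a ballot in $A_i$ gives to $c$. Let $U$ be a list of $\rho$ arbitrary votes, where $0\le\rho<m$ and $\rho\equiv n-t\pmod m$. For each contender $c$ put
\[
g(c)=(m+2t)\alpha_1-\mu(c)-\scr(c,U)>0 .
\]
Give one non-contender the negative value that makes $\sum_c g(c)=0$, and give the others the value $0$. Add $U$, the profile $W$ of Lemma~\ref{lem:transfer}, and enough complete sets of cyclic shifts to reach $n$ voters.

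For some constant $\kappa$, the added votes give a contender $c$ exactly $\kappa+(m+2t)\alpha_1-\mu(c)$ points, which is at least $\kappa+(m+t)\alpha_1$. They give a non-contender at most $\kappa+\rho\alpha_1$. The difference exceeds $t\alpha_1$, which proves (a). Ballots from the sets $A_i$ give $c$ a total of $\mu(c)$ if none of them blocks her, and less otherwise. This proves (b).
\end{proof}

The last tool isolates the cycle of Example~\ref{ex:borda}. Whenever there are three players and candidates $p_1,p_2,p_3$, indices are taken modulo $3$.

\begin{lemma}\label{lem:cycle}
Consider a GS-game with three strategic voters. Suppose that $p_i$ wins whenever voter $i$ alone manipulates, that $y$ wins whenever exactly two manipulate, and that $z$ wins whenever all three do. If
\[
p_{i+1}\succ_i y\succ_i p_{i+2}\quad\text{and}\quad y\succ_i z\qquad(i=1,2,3),
\]
then the game has no NE.
\end{lemma}

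\begin{proof}
If nobody manipulates, each player gains by doing so. If only $i$ manipulates, voter $i+1$ gains by joining, since $y\succ_{i+1}p_i$. If exactly $i$ and $i+1$ manipulate, voter $i$ gains by becoming sincere, since $p_{i+1}\succ_i y$. If all three manipulate, each gains by becoming sincere.
\end{proof}

\subsection{The classification}

\begin{theorem}\label{thm:scoring}
Let $m\ge8$. A scoring rule, possibly composite, with a fixed tie-breaking order is stable if and only if it is Plurality or Antiplurality. Every other such rule has, for every sufficiently large number of voters, a GS-game with at most four strategic voters and no NE.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:stable} it remains to consider a rule other than Plurality and Antiplurality. Its weights satisfy at least one of
\[
\alpha_3>\alpha_{m-2},\qquad \alpha_2>\alpha_3,\qquad \alpha_{m-2}>\alpha_{m-1},\qquad \alpha_1>\alpha_2=\alpha_{m-1}>\alpha_m .
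\]
We call these Cases 1 to 4. In each case we specify the contenders, their tie-breaking order and the actions of the strategic voters. The other voters are supplied by Lemma~\ref{lem:block} and are non-strategic. The letters $d,e$ denote non-contenders. Dots stand for the non-contenders not shown, who keep the same positions in all ballots of a given voter. By Lemma~\ref{lem:block}(a), a ballot that changes the winner to the voter's best contender is a GS-manipulation.

\medskip\noindent\textbf{Cases 1 and 2.}
There are five contenders. Their order is $x>y>w>p>q$ in Case~1 and $x>y>q>w>p$ in Case~2. Two voters each have a sincere vote $s$ and two further ballots $u_x,u_y$, given in Table~\ref{tab:match}.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
&$s$&$u_x$&$u_y$\\
\midrule
voter 1, both cases&$p\,w\,d\cdots x\,y\,q$&$p\,x\,d\cdots w\,y\,q$&$p\,y\,d\cdots x\,w\,q$\\
\quad blocks&$x,y$&$w,y$&$w,x$\\
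\midrule
voter 2, Case 1&$q\,w\,p\cdots x\,y\,d$&$q\,x\,d\cdots w\,p\,y$&$q\,y\,d\cdots w\,p\,x$\\
\quad blocks&$x,y$&$w,p,y$&$w,p,x$\\
\midrule
voter 2, Case 2&$d\,e\cdots q\,w\,p\,x\,y$&$q\,x\cdots d\,w\,p\,e\,y$&$q\,y\cdots d\,w\,p\,x\,e$\\
\quad blocks&$q,x,y$&$y$&$x$\\
\bottomrule
\end{tabular}
\caption{Ballots for Cases 1 and 2, with the contenders that they block.}\label{tab:match}
\end{table}

In both cases Lemma~\ref{lem:block}(b) gives the following winners, where voter 1 chooses the row:
\[
\begin{array}{c|ccc}
&s&u_x&u_y\\ \hline
s&w&q&q\\
u_x&p&x&q\\
u_y&p&q&y
\end{array}
\]
The best contenders of voters 1 and 2 are $p$ and $q$ respectively, so this is a GS-game. Voter 2 can obtain $q$ in every row, so an NE would have to elect $q$. But when $q$ wins, voter 2 is playing $u_x$ or $u_y$. Voter 1 can then choose his action of the same name and obtain $x$ or $y$, both of whom he prefers to $q$. So there is no NE.

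\medskip\noindent\textbf{Case 3.}
The contenders are $w>p>c_1>c_2>c_3>c_4$. Each of four strategic voters ranks them in his first six positions and ranks $d,e$ last. Let $\langle c\rangle$ be the ballot obtained from his sincere vote by exchanging $w$ with $d$ and $c$ with $e$. The votes and actions are in Table~\ref{tab:veto}. Since $6\le m-2$, a sincere vote blocks nobody and $\langle c\rangle$ blocks exactly $w$ and $c$.

\begin{table}[ht]
\centering
\begin{tabular}{cll}
\toprule
voter&sincere vote&other actions\\
\midrule
1&$p\,c_2\,c_1\,c_4\,c_3\,w\cdots d\,e$&$\langle c_1\rangle,\ \langle c_3\rangle$\\
2&$p\,c_3\,c_2\,c_4\,c_1\,w\cdots d\,e$&$\langle c_2\rangle$\\
3&$p\,c_3\,c_4\,c_1\,c_2\,w\cdots d\,e$&$\langle c_1\rangle$\\
4&$c_1\,c_2\,c_3\,c_4\,p\,w\cdots d\,e$&$\langle p\rangle$\\
\bottomrule
\end{tabular}
\caption{The strategic voters in Case 3.}\label{tab:veto}
\end{table}

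The sincere winner is $w$, and each insincere action, taken alone, elects the top candidate of the voter who takes it. So this is a GS-game. Note that $c_4$ is never blocked. If voter 4 is sincere, then $w$ or $p$ wins, and he gains by playing $\langle p\rangle$. Suppose therefore that he plays $\langle p\rangle$. The winner is then the first unblocked candidate among $c_1,\dots,c_4$, and in each of the four possibilities somebody gains by deviating.
\begin{itemize}
\item The winner is $c_1$. If voter 2 is sincere, voter 1 plays $\langle c_1\rangle$ and obtains $c_2$. Otherwise voter 3 plays $\langle c_1\rangle$ and obtains $c_3$ or $c_4$.
\item The winner is $c_2$. If voter 1 is playing $\langle c_1\rangle$, voter 2 plays $\langle c_2\rangle$ and obtains $c_3$. Otherwise voter 3 is the only one who blocks $c_1$, and he obtains $c_1$ by becoming sincere.
\item The winner is $c_3$. Voter 1 plays $\langle c_3\rangle$ and obtains $c_1$ or $c_4$.
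\item The winner is $c_4$. Voter 2 becomes sincere and obtains $c_2$.
\end{itemize}

\noindent\textbf{Case 4.}
The contenders are $z>p_1>p_2>p_3>w>w'$. For $i=1,2,3$, voter $i$ has the sincere vote $v_i$ and one other ballot $u_i$, where
\[
v_i=p_{i+1}\,p_i\,w\,w'\cdots p_{i+2}\,z,\qquad u_i=p_i\,p_{i+1}\,w\,w'\cdots z\,p_{i+2}.
\]
Here $v_i$ blocks $p_i$ and $z$, while $u_i$ blocks $p_{i+1}$ and $p_{i+2}$. So the winner is $w$ if all are sincere, $p_i$ if only $i$ is insincere, $w$ if exactly two are insincere, and $z$ if all three are.

To see that $u_i$ is a GS-manipulation, we must check that voter $i$ cannot elect $p_{i+1}$ on his own. At the sincere profile she is blocked, so she has fewer points than both $w$ and $w'$. Voter $i$ cannot raise her score. On any ballot at least one of $w,w'$ is not last, and that candidate loses no points because $\alpha_2=\alpha_{m-1}$. So $p_{i+1}$ does not win. Lemma~\ref{lem:cycle}, with $y=w$, now shows that there is no NE.
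\end{proof}

The theorem can be stated without reference to scores. Consider a correspondence $F$ that selects a non-empty set of candidates at every profile, for every finite electorate. It is \emph{anonymous} and \emph{neutral} if it treats voters and candidates, respectively, symmetrically. It is \emph{consistent} if, whenever two disjoint electorates select overlapping sets, their union selects the intersection. It is \emph{monotone} if a selected candidate remains selected when one voter moves her up one position. It is \emph{faithful} if a single voter's top candidate is the only one selected when he votes alone.

\begin{corollary}\label{cor:axioms}
Let $m\ge8$ and let $F$ be anonymous, neutral, consistent, monotone and faithful. Then $F$, with a fixed tie-breaking order, is stable if and only if it is Plurality.
\end{corollary}

\begin{proof}
By the theorem of \citet{young}, an anonymous, neutral and consistent correspondence selects the candidates with the lexicographically highest total for some vector weights $\alpha_1,\dots,\alpha_m$, which need not be ordered. At the profile that contains each ranking once, all candidates tie. Moving a candidate from position $j+1$ to position $j$ in one vote must keep her selected, so $\alpha_j\ge\alpha_{j+1}$. Faithfulness gives $\alpha_1>\alpha_2$. Thus we have a composite scoring rule other than Antiplurality, and Theorem~\ref{thm:scoring} applies.
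\end{proof}

\subsection{Restricted manipulations}

Some ballots in the proof of Theorem~\ref{thm:scoring} make changes that are not needed to elect the target. One may hope that equilibria return when such ballots are excluded, as they do for 2-Approval and 3-Approval. We now construct profiles at which the harmful changes are part of \emph{every} manipulation. Weights are real in this subsection. We first show that scores may be treated as arbitrary real numbers.

\begin{lemma}\label{lem:level}
Let $U$ be a profile, let $h\colon C\to\mathbb R$, and let $\rhd$ be a linear order on $C$. When some votes of $U$ are replaced by other ballots, define the \emph{level} of $c$ as $h(c)$ plus the change in her score. One can add votes to $U$ and choose the tie-breaking order so that, for every such replacement, the winner is the $\rhd$-first candidate of highest level.
\end{lemma}

\begin{proof}
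There are finitely many replacements. So we can add small amounts to $h$, decreasing along $\rhd$, whose only effect on the comparison of levels is to break ties according to $\rhd$. As $H$ is countable, we can also ensure that $h(c)-h(c')\notin H$ for all $c\ne c'$. Levels are now never tied. The group $H$ is either dense in $\mathbb R$ or cyclic.

If $H$ is dense, Lemma~\ref{lem:transfer} lets us add votes so that the total scores, up to a common constant, are as close to $h$ as we wish. A sufficiently good approximation preserves all the finitely many strict comparisons.

If $H$ is cyclic, rescale so that $H=\mathbb Z$. The numbers $h(c)$ have distinct fractional parts, so $\sum_c\lfloor h(c)+\xi\rfloor$ takes every integer value as $\xi$ runs over $\mathbb R$. Choose $\xi$ so that this sum equals $\sum_c\scr(c,U)$, and apply Lemma~\ref{lem:transfer} to $g(c)=\lfloor h(c)+\xi\rfloor-\scr(c,U)$. Break ties in favour of the larger fractional part of $h(c)+\xi$. Changes of score are integers, so one candidate is ahead of another exactly when her level is higher.
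\end{proof}

\begin{theorem}\label{thm:robust}
Consider a scoring rule with at least seven distinct real weights and a fixed tie-breaking order. There is a profile with three GS-manipulators such that no GS-game whose strategic voters are exactly these three has an NE.
\end{theorem}

\begin{proof}
The weights $\alpha_3,\dots,\alpha_m$ take at least five values. Let $j$ be the first position with the second largest of these values, and let $\ell$ be the first position with the fourth largest. Then $j+2\le\ell<m$ and
\[
\alpha_3=\dots=\alpha_{j-1}>\alpha_j>\alpha_\ell>\alpha_m .
\]
Name seven candidates $p_1,p_2,p_3,a,b,y,z$. Split the others into three fixed, possibly empty, lists $E_1,E_2,E_3$ of lengths $j-4$, $\ell-j-2$ and $m-\ell-1$. For $i=1,2,3$ let
\[
v_i=p_i\ a\ b\ E_1\ p_{i+1}\ y\ E_2\ p_{i+2}\ E_3\ z .
\]
Thus $p_{i+1}$, $y$ and $p_{i+2}$ are in positions $j$, $j+1$ and $\ell$. Put $\beta=\alpha_3-\alpha_{j+1}$ and $\gamma=\alpha_2-\alpha_m$, so that $0<\beta<\gamma$. Apply Lemma~\ref{lem:level} to $U=(v_1,v_2,v_3)$ with
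\[
h(a)=\alpha_2-\alpha_3,\qquad h(y)=-\beta,\qquad h(z)=-\frac{5\gamma-3\beta}{2},\qquad h(c)=0\ \text{ otherwise},
\]
and with an order $\rhd$ that begins with $a,b,p_1,p_2,p_3$. The sincere winner is $a$.

\medskip\noindent\textbf{Each voter can elect his top candidate.}
Suppose that voter $i$ alone switches to
\[
p_i\ z\ y\ E_1\ a\ b\ E_2\ p_{i+1}\ E_3\ p_{i+2}.
\]
Then $p_i$, $y$ and the members of $E_1,E_2,E_3$ have level $0$. The levels of $a$, $b$, $p_{i+1}$, $p_{i+2}$ and $z$ are, respectively,
\[
\alpha_j-\alpha_3,\qquad \alpha_{j+1}-\alpha_3,\qquad \alpha_\ell-\alpha_j,\qquad \alpha_m-\alpha_\ell,\qquad -\tfrac32(\gamma-\beta),
\]
all of which are negative. So $p_i$ wins, and the GS-manipulations of voter $i$ are exactly the ballots that elect $p_i$.

\medskip\noindent\textbf{All manipulations have the same side effects.}
Let voter $i$ alone cast any such ballot. The level of $p_i$ is at most $0$. Each of the first $j-1$ positions is worth at least $\alpha_3$ points. In one of these positions, $a$ or $b$ would have level at least $0$ and would beat $p_i$. A candidate from $p_{i+1},p_{i+2},E_2,E_3$ would have positive level and would beat her too. So these positions are filled by the remaining $j-1$ candidates, namely $p_i$, $y$, $z$ and the members of $E_1$.

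It follows that $y$ and the members of $E_1$ have level at least $0$. As $p_i$ wins, they and $p_i$ all have level exactly $0$. Hence $p_i$ receives $\alpha_1$ points, while $y$ and the members of $E_1$ receive $\alpha_3$ each. This leaves $\alpha_2$ points for $z$.

Thus every GS-manipulation raises $y$ by exactly $\beta$ and $z$ by exactly $\gamma$. Every other candidate starts at a non-negative level and ends at a non-positive one. Changes of score add up, so her level is also non-positive when several voters manipulate.

\medskip\noindent\textbf{There is no equilibrium.}
If two voters manipulate, $y$ has level $\beta>0$ and $z$ has level $(3\beta-\gamma)/2<\beta$, so $y$ wins. If all three manipulate, $y$ has level $2\beta$ and $z$ has level $(\gamma+3\beta)/2>2\beta$, so $z$ wins. This holds whichever GS-manipulations are used, and Lemma~\ref{lem:cycle} applies.
\end{proof}

Some of the voters added by Lemma~\ref{lem:level} may be able to manipulate, and Theorem~\ref{thm:robust} keeps them sincere. For Borda we can dispense with them.

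\begin{theorem}\label{thm:borda}
In the Borda election of Example~\ref{ex:borda} all three voters are GS-manipulators, and no GS-game in which all three are strategic has an NE.
\end{theorem}

\begin{proof}
Under sincere voting each $a_i$ and $b_i$ has $22$ points, each $p_i$ and $d_i$ has $21$, $y$ has $15$ and $z$ has none. So $a_1$ wins. Table~\ref{tab:check} gives a ballot with which voter $i$ makes $p_i$ tie with $y$, $d_{i+2}$ and $b_{i+2}$ for the highest score. She wins the tie, so voter $i$ is a GS-manipulator with target $p_i$.

\begin{table}[ht]
\centering\small\setlength{\tabcolsep}{4pt}
\begin{tabular}{l*{14}{c}}
\toprule
&$p_i$&$a_i$&$b_i$&$d_i$&$b_{i+1}$&$d_{i+1}$&$p_{i+1}$&$a_{i+1}$&$y$&$a_{i+2}$&$d_{i+2}$&$b_{i+2}$&$p_{i+2}$&$z$\\
\midrule
other two voters&8&10&11&11&13&13&14&16&10&18&18&20&20&0\\
voter $i$&13&10&9&8&7&6&5&4&11&2&3&1&0&12\\
\midrule
total&21&20&20&19&20&19&19&20&21&20&21&21&20&12\\
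\bottomrule
\end{tabular}
\caption{Points received when voter $i$ alone manipulates.}\label{tab:check}
\end{table}

Now take any GS-manipulation of voter $i$. Candidate $p_i$ has at most $21$ points. By the first row of the table, any candidate other than $p_i,y,z$ who received $11$ or more points from him would beat her. In the case of $a_i$ this uses the tie-breaking order. So $p_i,y,z$ fill his first three positions. Then $y$ has at least $21$ points, which forces $p_i$ to be first and $y$ third. Every candidate other than $y$ and $z$ starts with at least $21$ points and ends with at most $21$, so none of them gains.

If two voters manipulate, $y$ has $27$ points, $z$ has $24$ and nobody else has more than $22$. If all three manipulate, $z$ has $36$ points and $y$ has $33$. Lemma~\ref{lem:cycle} completes the proof.
\end{proof}

\section{Discussion of the Results}\label{sec:disc}

{\bf Who is strategic.} Theorems~\ref{thm:universal}, \ref{thm:scoring} and~\ref{thm:robust} use the freedom, which is part of the model, to keep some GS-manipulators sincere. Theorem~\ref{thm:borda} does not. It covers the game in which every voter has all his GS-manipulations, as well as every game in which each has just one. We have not classified the scoring rules under the requirement that every GS-manipulator be strategic.

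{\bf Number of candidates.} Proposition~\ref{prop:stable} shows that Theorem~\ref{thm:scoring} needs some lower bound on $m$. Only Case~3 of its proof needs an eighth candidate. We do not claim that the bounds $8$ and $16$ are the best possible, and the classification for $4\le m\le7$ remains incomplete.

{\bf Condorcet consistency.} Chains contain tied pairs, so they occur only in even electorates. Respecting chains does not follow from Condorcet consistency, which says nothing about a candidate who is undefeated but tied with a rival. We do not know whether every Condorcet-consistent rule is unstable when there are many candidates.

{\bf Tie-breaking and randomisation.} The results of Section~\ref{sec:real} do not depend on how ties are broken, while those of Section~\ref{sec:nash} assume a fixed order. Preferences are ordinal throughout, so mixed strategies are not considered. All the negative results concern the worst case and say nothing about how often an election lacks an equilibrium.

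\section{Conclusions}\label{sec:concl}

The Gibbard--Satterthwaite theorem rules out sincere voting as a universal equilibrium. We have studied the weaker demand that the manipulators always have some equilibrium among themselves. With eight or more candidates only two scoring rules meet it, and with sixteen or more no rule that respects chains does. For scoring rules with seven or more distinct weights, the failure cannot be blamed on a careless choice of manipulations, since there are profiles at which every choice fails.

Between these rules and the two stable ones lie rules such as 2-Approval and 3-Approval, for which a suitable restriction restores equilibrium. By Theorem~\ref{thm:robust}, a scoring rule that can be repaired while leaving each strategic voter a manipulation has at most six distinct weights. It would be interesting to list all such rules. Elimination rules, such as Instant Runoff, are not covered by our theorems and are another natural next case.

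\end{document}
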